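# On the Quantum Capacity of the Noise-Free Two-Hop Half-Duplex Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex (HD) relay can convey information through the positions of its silent symbols. Zlatanov, Jamali, Ng, and Schober used this to obtain the capacity $C$ of the classical two-hop HD relay channel. We determine how much of the resulting gain over conventional relaying is available for qubits when both links are noise-free and the relay's switch is coherent. Call a code collision-free if, as in their scheme, the source is silent whenever the relay transmits. For such codes, we find the quantum capacity for all alphabet sizes and every rate of a classical side link from relay to destination, and we achieve it with zero error. For binary links and no side link, this capacity is $0.602$, whereas conventional relaying achieves $0.5$ and $C=0.773$. For arbitrary codes, we prove the same formula up to an additive term which vanishes as the source's alphabet grows. Hence, without a side link, exactly half of the classical gain survives in the limit of large alphabets. Finally, for a binary source alphabet and a sufficiently large relay alphabet, we construct codes with collisions which deliver more than $C$ qubits per channel use.

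## I. Introduction

In the two-hop HD relay channel, a source reaches a destination only through a relay which cannot receive and transmit at once. Let the links be noise-free, with alphabet sizes $d_1,d_2\ge2$, and put $L_1=\log d_1$ and $L_2=\log d_2$. Logarithms are binary. Conventional relaying follows a fixed schedule and achieves $R_{\rm conv}=L_1L_2/(L_1+L_2)$. Kramer [2] observed, using the framework of [1], that the schedule itself can carry information. Timing codes for noise-free cascades were developed in [3]. Zlatanov, Jamali, Ng, and Schober [4] gave a capacity formula and a coding scheme for general memoryless links. For noise-free links, their formula reads

$$C=\max_{0\le P\le1}\min\big\{(1-P)L_1,\;h(P)+P\log(d_2-1)\big\},\tag{1}$$

where $h$ is the binary entropy function and $P$ is the fraction of time in which the relay transmits. The gain over $R_{\rm conv}$ comes from the term $h(P)$.

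No classical code exceeds (1). What remains open is how far the mechanism behind it extends to quantum messages. The scheme in [4] has a property which is optional for bits but valuable for qubits. The source knows the relay's codeword and is silent whenever the relay transmits, so no lost symbol reveals the schedule to the environment. The scheme can therefore be run on a superposition of messages. However, the relay is then left with a record of its own schedule, which is a partial copy of the message and destroys the superposition.

In this paper, we find the exact cost of removing this record. Let $U$ be the relay's mode and $X_2$ its transmitted symbol. For collision-free codes over noise-free links, the quantum capacity is

$$\max_{p(u,x_2)}\min\big\{(1-P)L_1,\;H(X_2)-\tfrac12I(U;X_2)\big\},\tag{2}$$

while $C$ is the same expression without the last term. Theorem 1 proves (2) and gives the tradeoff with a classical side link from relay to destination. This link increases the rate, although forward classical communication cannot increase the quantum capacity of a point-to-point channel [12]. Theorem 2 shows that arbitrary codes exceed the formula by at most $h(3/L_1)$ when $L_1\ge6$. Theorem 3 shows that some correction is necessary: for $d_1=2$ and large $d_2$, codes with collisions even exceed $C$.

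Quantum relay channels were studied for classical messages in [5], for quantum messages with a separate qubit pipe from the relay in [6], and with a rate-limited classical relay link in [7]. Coherent control of point-to-point channels was studied in [8]. We know of no earlier quantum capacity result for an HD relay whose schedule depends on the message. Our scheme combines the block structure of [3], [4] with two known ways of removing a copy. One is the coherent erasure of Harrow and Shor [9], which is superdense coding run backwards. The other is a Fourier measurement followed by a phase correction, as used for network coding in [10]. The effect behind Theorem 3 is the interaction-free measurement of Elitzur and Vaidman [11].

Section II defines the model. Section III contains the capacity expression and the coding scheme. Section IV treats special cases, Section V gives numerical values, and Section VI concludes.

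## II. System Model

### A. Channel Model

The source's input $X_1$ and the relay's output $Y_1$ are $d_1$-dimensional quantum systems. The relay's input $X_2$ and the destination's output $Y_2$ are $d_2$-dimensional. In each system, $|0\rangle$ is silence. The relay operates its switch with a mode qubit $U$, whose basis states $|r\rangle$ and $|t\rangle$ stand for reception and transmission. It may prepare $UX_2$ in any state supported on the span of $|r\rangle|0\rangle$ and the vectors $|t\rangle|x\rangle$, $0\le x<d_2$. One channel use is the isometry

$$\begin{aligned}|a\rangle_{X_1}|r\rangle_U|0\rangle_{X_2}&\mapsto|a\rangle_{Y_1}|r\rangle_U|0\rangle_{Y_2}|0\rangle_E,\\ |a\rangle_{X_1}|t\rangle_U|x\rangle_{X_2}&\mapsto|0\rangle_{Y_1}|t\rangle_U|x\rangle_{Y_2}|a\rangle_E.\end{aligned}\tag{3}$$

The relay keeps $U$ and $Y_1$, and $E$ is lost to the environment. Thus, a symbol which arrives while the relay transmits is lost. The reduced state of $Y_2$ equals that of $X_2$, so there is no direct link.

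On basis states, (3) is the noise-free channel of [4] with the additional relay input $(t,0)$. Classically, this input is dominated by $(r,0)$, so codes using only basis states have capacity $C$.

### B. Codes and Collisions

The message is an $M$-dimensional system, maximally entangled with a reference $F$. The source encodes it into $X_1^n$ by an arbitrary quantum channel. Before use $i$, the relay applies an arbitrary channel to everything it holds, producing $U_iX_{2i}$ and a new memory. It may also send the destination a classical message $Z$ with at most $2^{nR_0}$ values over a side link. The case $R_0=0$ means that there is no side link. The destination decodes $Y_2^nZ$ into a system $\hat F$. The nodes share no prior entanglement.

The error $\epsilon$ is one minus the fidelity of $F\hat F$ with the maximally entangled state. The quantum capacity $Q(R_0)$ is the supremum of the rates $n^{-1}\log M$ attainable with $\epsilon\to0$ as $n\to\infty$.

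A code is *collision-free* if, for every $i$, measuring the inputs of use $i$ in the standard basis would give $U_i=t$ and $X_{1i}\ne0$ with probability zero. We write $Q_{\rm cf}(R_0)$ for the capacity with such codes.

### C. Mutual Information and Entropy

We write $H$ for Shannon entropy and $S$ for von Neumann entropy. We use the following standard facts [13].

- **(E1)** $|S(A|B)|\le\log\dim A$. Moreover, $S(A|B)\ge0$ if $A$ or $B$ is classical, and $S(A|B)$ does not decrease when a channel is applied to $B$.
- **(E2)** For $\rho=\sum_kp_k\rho_k$, we have $0\le S(A|B)_\rho-\sum_kp_kS(A|B)_{\rho_k}\le H(p)$.
- **(E3)** For disjoint systems $A,B,B'$, we have $S(A|B)+S(A|B')\ge0$.

Measuring $A$ in a basis is a mixture of unitaries on $A$. Hence, by (E1) and (E2), measuring $A$ and $B$ does not decrease $S(A|B)$.

The quantum Fano inequality gives $S(F\hat F)\le1+2\epsilon\log M$, and the triangle inequality gives $S(\hat F)\ge\log M-S(F\hat F)$. With $\delta=2+4\epsilon\log M$, every code therefore satisfies

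$$-S(F|Y_2^nZ)\ge\log M-\delta.\tag{4}$$

Let $\mathcal P$ be the set of distributions $p(u,x_2)$ under which $U=r$ implies $X_2=0$. Write $P=\Pr\{U=t\}$ and $\alpha=\Pr\{X_2\ne0\}\le P$. Put $q=d_2-1$ and $f(x)=h(x)+x\log q$. If the non-zero symbols are equiprobable, then

$$H(X_2)=f(\alpha),\qquad H(X_2|U)=Pf(\alpha/P).\tag{5}$$

## III. Capacity Expression and Explicit Coding Scheme

### A. Capacity Expression

**Theorem 1.** *For the channel (3), all $d_1,d_2\ge2$, and all $R_0\ge0$,*

$$Q_{\rm cf}(R_0)=\max_{p\in\mathcal P}\min\Big\{(1-P)L_1,\;H(X_2)-\tfrac12\big[I(U;X_2)-R_0\big]^+\Big\},\tag{6}$$

*where $[x]^+=\max\{x,0\}$. Every smaller rate is achievable with zero error.*

*Proof.* Achievability is proved in Section III-B. For the converse, note that the second term in (6) equals

$$\min\Big\{H(X_2),\;\tfrac12\big(H(X_2)+H(X_2|U)+R_0\big)\Big\},\tag{7}$$

which is concave in $p$. Let $p_i\in\mathcal P$ be the distribution that a standard-basis measurement of $U_iX_{2i}$ would produce, and let $P_i$ be the corresponding value of $P$. The outputs $U_iY_{2i}$ have the same distribution.

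*Second hop.* These bounds hold for all codes. Since $Z$ is classical, (4) gives

$$\log M-\delta\le S(Y_2^n|Z)-S(FY_2^n|Z)\le S(Y_2^n)\le\sum_iH(X_{2i}).\tag{8}$$

Adding $S(F)=\log M$ to (4) gives

$$2\log M-\delta\le I(F;Y_2^nZ)\le nR_0+\sum_i\big[S(Y_{2i}|Y_2^{i-1})-S(Y_{2i}|FY_2^{i-1})\big].$$

The state of $FY_2^i$ does not change after use $i$. Immediately after that use, the relay still holds $U_i$. Hence, (E3) yields

$$-S(Y_{2i}|FY_2^{i-1})\le S(Y_{2i}|U_i)\le H(X_{2i}|U_i).\tag{9}$$

Consequently,

$$2\log M-\delta\le nR_0+\sum_i\big[H(X_{2i})+H(X_{2i}|U_i)\big].\tag{10}$$

*First hop.* Dilate the source's encoder to an isometry with discarded output $E_0$. Write $E_0^i=E_0E_1\cdots E_i$, and let $X_{1,>i}$ be the source's inputs after use $i$. Define

$$T_i=FE_0^iX_{1,>i},\qquad T_i'=FE_0^{i-1}X_{1,>i}.$$

Thus, $T_{i-1}=T_i'X_{1i}$ and $T_i=T_i'E_i$. The state of $T_0$ is pure, and the relay's local operations do not change the state of $T_i$. By (4) and (E3), we have $S(F|E_0^n)\ge\log M-\delta$, that is,

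$$S(T_n)\ge\log M-\delta+S(E_0^n).\tag{11}$$

Let $\rho_i^r$ and $\rho_i^t$ be the states of $T_{i-1}$ conditioned on the outcome of a hypothetical measurement of $U_i$ before use $i$. The map (3) preserves the value of $U_i$, and $U_i$ is not part of $T_i$. Hence, after renaming $X_{1i}$ as $E_i$, the state of $T_i$ is

$$(1-P_i)\,{\rm Tr}_{X_{1i}}(\rho_i^r)\otimes|0\rangle\langle0|+P_i\,\rho_i^t.\tag{12}$$

If the code is collision-free, then $X_{1i}$ is silent in $\rho_i^t$. So $E_i$ is in the state $|0\rangle$, and (E1) and (E2) give

$$S(T_i)-S(T_{i-1})=-S(X_{1i}|T_i')\le(1-P_i)L_1.$$

Summing over $i$ and using (11), we obtain

$$\log M-\delta\le\sum_i(1-P_i)L_1.\tag{13}$$

By concavity, (8), (10), and (13) remain valid when every $p_i$ is replaced by their average. Dividing by $n$ and letting $n\to\infty$ and $\epsilon\to0$ proves the converse. ∎

Only (13) used the absence of collisions. The next theorem bounds what collisions can add.

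**Theorem 2.** *For the channel (3), all $d_1,d_2\ge2$, and all $R_0\ge0$,*

$$Q_{\rm cf}(R_0)\le Q(R_0)\le Q_{\rm cf}(R_0)+h\big(\min\{3/L_1,\,1/2\}\big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** If $U_i$ is measured before every use, the quantum capacity is $R_{\rm conv}$ for every $R_0$. To see this, condition on a schedule with $m$ transmissions. Counting the symbols which cross each link shows that $F\hat F$ has Schmidt number at most $\min\{d_1^{n-m},d_2^m\}\le2^{nR_{\rm conv}}$. By [14], the fidelity is then at most $2^{nR_{\rm conv}}/M$. Thus, any gain requires a coherent switch.

### B. Explicit Capacity Achieving Coding Scheme

The relay removes the record of each schedule during the next block. The source does not know the data which the relay creates for this purpose, so these data must not influence the schedule. The following lemma shows that there is always enough room for them.

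**Lemma 1.** *The maximum in (6) is attained by a distribution with equiprobable non-zero symbols for which*

$$g:=\tfrac12[I(U;X_2)-R_0]^+\le H(X_2|U).$$

*Proof.* See Appendix A. ∎

*Rates:* Fix such a distribution, a number $\eta\in(0,1)$, and a large block length $k$. Put

$$g_1=g,\qquad g_2=\min\{I(U;X_2),R_0\},\qquad g_3=H(X_2|U)-g,$$

and $G_l=\lfloor2^{k(1-\eta)g_l}\rfloor\ge1$ for $l=1,2,3$. Note that $2g_1+g_2=I(U;X_2)$. We use $J=G_1^2G_2$ schedules and $K=G_1G_3$ relay codewords for each schedule.

*Codebooks:* Let $m=\lfloor Pk\rfloor$ and $s=\lfloor\alpha k\rfloor$. A *schedule* is an element of $\{r,t\}^k$ with $m$ entries $t$. A *word* is an element of $\{0,\dots,q\}^k$ with $s$ non-zero entries. A schedule *supports* a word if the word is zero in all its $r$-positions. There are $A=\binom ksq^s$ words, and each schedule supports $B=\binom msq^s$ of them.

By (5), $k^{-1}\log A\to H(X_2)$ and $k^{-1}\log B\to H(X_2|U)$. Thus, for large $k$, we have $JK\le A/2$ and $K\le\lceil B/2\rceil$. If $H(X_2|U)=0$, the latter holds because $K=1$.

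We choose the $J$ schedules one at a time. Before each choice, fewer than half of all words have been used. Every word is supported by equally many schedules, so some schedule supports at least $\lceil B/2\rceil$ unused words. We select this schedule and $K$ of those words. This gives schedules $\mathbf u(j)$ and pairwise distinct words $\mathbf x_2(j,v,e)$ supported by $\mathbf u(j)$, where

$$j=(j_1,j_2,j_3)\in\mathbb Z_{G_1}\times\mathbb Z_{G_1}\times\mathbb Z_{G_2},\qquad v\in\mathbb Z_{G_3},\qquad e\in\mathbb Z_{G_1}.$$

Let $\mathcal W$ be a set of $\min\{JG_3,d_1^{k-m}\}$ pairs $w=(j,v)$. Fix an injection $\phi:\mathcal W\to\{0,\dots,d_1-1\}^{k-m}$.

*Encoding, Transmission, and Decoding:* The message space has basis $|w(1),\dots,w(N)\rangle$ with $w(b)=(j(b),v(b))\in\mathcal W$. We use $N+2$ blocks. For $b<1$ and $b>N$, let $w(b)$ be a fixed element of $\mathcal W$.

In block $b$, the source places $\phi(w(b))$ in the $r$-positions of $\mathbf u(j(b-1))$ and is silent elsewhere. The messages can be read successively from the resulting sequence. Therefore, this encoding is an isometry, and the source keeps no copy.

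At the start of block $b$, the relay holds $|w(b-1)\rangle$ and the record $|j(b-2)\rangle$. It proceeds as follows.

1. With $\omega=\exp(2\pi\mathrm i/G_1)$, it applies the unitary
$$|j_1,j_2\rangle\mapsto G_1^{-1/2}\sum_e\omega^{j_2e}\,|e+j_1\rangle\,|e\rangle\tag{14}$$
to the record, and sets the first output register aside. It measures the register $j_3$ of the record in the Fourier basis and sends the outcome $\mu$ over the side link.

2. To $w(b-1)=(j,v)$ and the second output of (14), it applies the isometry
$$|j\rangle|v\rangle|e\rangle\mapsto|j\rangle\,|\mathbf u(j)\rangle_{U^k}\,|\mathbf x_2(j,v,e)\rangle_{X_2^k}.$$
It then uses the channel $k$ times.

3. Controlled on $j$, it resets $U^k$ and converts the received word into $|w(b)\rangle$. The register $|j\rangle=|j(b-1)\rangle$ becomes the new record.

In every term of the superposition, the source is silent in the $t$-positions. So the code is collision-free and all $E_i$ remain in $|0\rangle$. The side link carries $\log G_2\le kR_0$ bits per block.

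Since the words are distinct, the destination can convert block $b$ isometrically into $|w(b-1)\rangle|e\rangle$. Controlled on its register $j(b-2)$, it applies $|e\rangle\mapsto\omega^{-j_2e}|e+j_1\rangle$. This turns (14) into $G_1^{-1/2}\sum_e|e\rangle|e\rangle$, which does not depend on the message.

The Fourier measurement multiplied each term by $G_2^{-1/2}\exp(-2\pi\mathrm i\mu j_3/G_2)$. The destination knows $\mu$ and holds $j_3$, so it cancels this phase. After block $N+2$, the relay's remaining registers $j(N+1)$ and $w(N+2)$ are constants.

Thus, for all measurement outcomes, the basis state $|w(1),\dots,w(N)\rangle$ arrives at the destination with an amplitude and an ancillary state which do not depend on it. By linearity, every message state is delivered without error. As $k,N\to\infty$, the rate tends to

$$\min\big\{(1-P)L_1,\;(1-\eta)(2g_1+g_2+g_3)\big\}.$$

Since $2g_1+g_2+g_3=H(X_2)-g$, letting $\eta\to0$ completes the proof of Theorem 1.

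*Coding Example:* Let $d_1=2$, $d_2=5$, $k=4$, and $m=s=1$. In each block, the source sends three qubits in the three listening slots. As in the introductory classical example of [3], the position of the relay's single non-zero symbol carries two of them. Its four possible values carry the third message qubit and the qubit $e$ from (14), which removes the record of the previous position. Without a side link, the rate tends to $3/4$, whereas $R_{\rm conv}<0.7$.

## IV. Capacity Examples

### A. Collision-Free Codes

The optimization in (6) reduces to one equation when $R_0=0$. For $\theta\in(0,1)$, put

$$\alpha=\frac{q\theta}{1+q\theta},\qquad P=\frac{q\theta+\theta^2}{1+q\theta}.\tag{15}$$

Both quantities increase with $\theta$, and $P$ ranges over $(0,1)$.

**Corollary 1.** *(a) We have $Q_{\rm cf}(0)=(1-P)L_1$, where $P$ is given by (15) and $\theta$ is the unique solution of*

$$2(1-P)L_1=\log(1+q\theta)+P\log(1+q/\theta).\tag{16}$$

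*(b) Suppose that $L_1\le d_2L_2$, and let $P^*\in(0,q/d_2]$ solve $(1-P)L_1=f(P)$. Then $Q_{\rm cf}(R_0)=C$ if and only if $R_0\ge h(P^*)$.*

*Proof.* (a) By concavity and symmetry, the non-zero symbols may be taken equiprobable. The second term in (6) is then $\frac12[f(\alpha)+Pf(\alpha/P)]$. For fixed $P$, this is concave in $\alpha$ and is maximized when

$$\alpha^2=q^2(1-\alpha)(P-\alpha).\tag{17}$$

Substituting $\theta=\alpha/(q(1-\alpha))$ gives (15), and the maximum is half the right side of (16). This maximum is nondecreasing in $P$, because $f$ is concave with $f(0)=0$. So the optimum in (6) occurs where the two terms cross.

(b) The function $f$ increases strictly on $[0,q/d_2]$, where it reaches its maximum $L_2$. Hence, $C=f(P^*)$ and $Q_{\rm cf}(R_0)\le C$. Equality requires $P\le P^*$ and $f(\alpha)\ge H(X_2)\ge C$. This forces $\alpha=P=P^*$, $H(X_2)=C$, and $I(U;X_2)=h(P^*)$. For this distribution, the value in (6) is $C$ exactly when $R_0\ge h(P^*)$. ∎

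### B. Large Alphabets

The next result places no restriction on the codes.

**Corollary 2.** *Let $\lambda=L_1/(L_1+L_2)$. As $\min\{d_1,d_2\}\to\infty$,*

$$Q(R_0)=R_{\rm conv}+\frac\lambda2\Big(h(\lambda)+\min\{h(\lambda),R_0\}\Big)+o(1),\qquad C=R_{\rm conv}+\lambda h(\lambda)+o(1).$$

*In particular, $Q(0)=\frac12(R_{\rm conv}+C)+o(1)$.*

*Proof.* By Theorem 2, it suffices to evaluate (6). Let $\gamma(P)=\frac12(h(P)+\min\{h(P),R_0\})$. The second term in (6) is at most $PL_2+\gamma(P)$. It equals $PL_2+\gamma(P)-o(1)$ when $\alpha=P$ and the non-zero symbols are equiprobable.

Since $Q_{\rm cf}\ge R_{\rm conv}=\lambda L_2=(1-\lambda)L_1$, the optimal $P$ lies in $[\lambda-1/L_2,\lambda]$. Averaging the two terms with weights $1-\lambda$ and $\lambda$ bounds their minimum by $R_{\rm conv}+\lambda\gamma(\lambda)+o(1)$. The choice $\alpha=P=\lambda-\gamma(\lambda)/(L_1+L_2)$ attains this value. Finally, for $R_0=1$, expression (6) equals (1). ∎

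**Remark 2.** The factor $1/2$ does not depend on the presence of a mode qubit. In the second implementation proposed in [4], the relay listens continuously, and the code ensures that $X_1$ and $X_2$ are never both non-zero. The scheme of Section III-B also works in this setting.

For the converse, let $U$ indicate $X_2\ne0$, and let $z=\Pr\{X_2=Y_1=0\}$. Repeat the proof of Theorem 1 with $Y_{1i}$ in place of $U_i$ in (9), and with $-S(X_{1i}|T_i')\le H(Y_{1i}|U_i)$ on the first hop. Every achievable rate $R$ then satisfies

$$R\le H(Y_1|U),\qquad R\le H(X_2),\qquad 2R\le H(X_2)+H(X_2|Y_1)+R_0.$$

Here $H(Y_1|U)\le\min\{(1-P)L_1,\,(1-P-z)L_1+1\}$. So $R\ge R_{\rm conv}$ implies $P\in[\lambda-1/L_2,\lambda]$ and $z\le1/L_1+1/L_2$. Fano's inequality gives $H(X_2|Y_1)\le PL_2+h(z)$, which leads to the same limit as in Corollary 2.

### C. A Binary Source and a Large Relay Alphabet

If $d_1=2$, the source's symbol is often silent by chance. We now show that a relay which chooses its schedule in superposition can exploit this.

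**Theorem 3.** *Let $d_1=2$, and let $\tau\in(0,1/2)$ satisfy $\tau L_2>1+h(\tau)$. With $\lambda_\pm=\frac14\big(1+\tau\pm\sqrt{1-2\tau+5\tau^2}\big)$, the channel (3) satisfies*

$$Q(0)\ge H\Big(\lambda_+,\lambda_-,\frac{1-\tau}2\Big)-h\Big(\frac\tau2\Big).\tag{18}$$

*Its capacity $C'$ for classical messages, with quantum encoding and decoding and no side link, is at least $1-h(\tau^2/2)$. Consequently, as $d_2\to\infty$,*

$$1-C=\frac{1+o(1)}{L_2},\qquad 1-Q(0)\le\frac{1+o(1)}{2L_2},\qquad 1-C'=O\Big(\frac{\log L_2}{L_2^2}\Big).$$

*Proof.* Let $|\psi\rangle=\sqrt{1-\tau}\,|r\rangle+\sqrt\tau\,|t\rangle$. Let $\mathcal N$ be the channel from $X_1$ to $UY_1$ obtained by preparing $U$ in $|\psi\rangle$. Its isometry is

$$|0\rangle\mapsto|\psi\rangle|0\rangle|0\rangle_E,\qquad|1\rangle\mapsto\sqrt{1-\tau}\,|r\rangle|1\rangle|0\rangle_E+\sqrt\tau\,|t\rangle|0\rangle|1\rangle_E.$$

We let the relay forward the whole output of $\mathcal N$. Choose $\eta>0$ with $\tau+\eta<1/2$ and $(\tau-\eta)L_2>1+h(\tau+\eta)$. Let $|\psi_k\rangle$ be the normalized projection of $|\psi\rangle^{\otimes k}$ onto the sequences having between $(\tau-\eta)k$ and $(\tau+\eta)k$ entries $t$. Let $\mathcal N_k$ be the channel from $X_1^k$ to $U^kY_1^k$ obtained with $|\psi_k\rangle$. Its output is supported on at most $2^{k(1+h(\tau+\eta))}$ basis pairs $(\mathbf u,\mathbf y_1)$. These can be labelled injectively by strings of $m_0=\lceil(\tau-\eta)k\rceil$ relay symbols.

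In each of blocks $1,\dots,N$, the relay prepares a fresh $|\psi_k\rangle$. Controlled on this schedule, it moves the label of the previous block's pair into the first $m_0$ transmit positions, keeping no copy. All other symbols, including those of block 1, are silent. In block $N+1$, it forwards the last pair using the fixed all-$t$ schedule.

The last block determines pair $N$. The schedule in that pair locates the label of pair $N-1$, and so on. Thus, $Y_2^n$ is an isometric image of all $N$ pairs, and the relay retains nothing. Operations controlled on $U$ commute with the action of (3) on $X_1$. So the network realizes $\mathcal N_k^{\otimes N}$ exactly, in $(N+1)k$ uses.

By the quantum channel coding theorem [15], any rate below $k^{-1}[S(U^kY_1^k)-S(E^k)]$ is achievable, where the entropies are evaluated for a maximally mixed input. Since $\||\psi_k\rangle-|\psi\rangle^{\otimes k}\|\to0$, Fannes' inequality shows that this quantity tends to $S(UY_1)-S(E)$ for $\mathcal N$. The state of $UY_1$ is

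$$\tfrac12|\psi,0\rangle\langle\psi,0|+\tfrac\tau2|t,0\rangle\langle t,0|+\tfrac{1-\tau}2|r,1\rangle\langle r,1|.$$

Its first two terms together have trace $(1+\tau)/2$ and determinant $\tau(1-\tau)/4$ on their span, and hence eigenvalues $\lambda_\pm$. The state of $E$ has eigenvalues $\tau/2$ and $1-\tau/2$. This proves (18).

For classical messages, use equiprobable inputs $|0\rangle,|1\rangle$ and test each output of $\mathcal N$ for $|\psi,0\rangle$. Input $0$ always passes, and input $1$ passes with probability $\tau^2$. The mutual information is therefore at least $1-h(\tau^2/2)$. Shannon's theorem for $\mathcal N_k$ and the same continuity argument give the bound on $C'$.

Finally, one may take $\tau=(1+o(1))/L_2$. Since $\lambda_+=\frac12+O(\tau^2)$ and $\lambda_-=\frac\tau2+O(\tau^2)$, the right side of (18) is $1-\frac\tau2+O(\tau^2\log\frac1\tau)$. In (1), the optimal $P$ solves $1-P=f(P)$, so $1-C=P=(1+o(1))/L_2$. ∎

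## V. Numerical Examples

The table evaluates Corollary 1 for $d_1=d_2=d$. The last column is the least side link rate at which collision-free codes deliver $C$ qubits per use. The last row omits $o(1)$ terms.

| $d$ | $R_{\rm conv}$ | $Q_{\rm cf}(0)$ | $C$ | $h(P^*)$ |
|---|---|---|---|---|
| 2 | 0.5 | 0.602 | 0.773 | 0.773 |
| 4 | 1 | 1.169 | 1.382 | 0.892 |
| 16 | 2 | 2.228 | 2.463 | 0.961 |
| $d\to\infty$ | $\frac12\log d$ | $\frac12\log d+\frac14$ | $\frac12\log d+\frac12$ | 1 |

For binary links, the gain of $54\%$ reported in [4] becomes $20\%$ for collision-free transmission of qubits. The optimal relay is then in transmit mode for a fraction $P\approx0.398$ of the time, but sends a one for only a fraction $\alpha\approx0.285$. The silent transmit slots, which are useless classically, make room for removing the record.

For Theorem 3, take $d_1=2$, $d_2=2^{64}$, and $\tau=0.018$. Then $C<0.987$, while $Q(0)>0.989$ and $C'>0.997$.

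## VI. Conclusion

For noise-free links, we have determined the quantum capacity of the two-hop HD relay channel with collision-free codes, including its tradeoff with forward classical communication. For large alphabets, the formula is asymptotically exact for all codes, and without a side link half of the classical timing gain survives. For a binary source and a large relay alphabet, a coherent switch can exceed the classical capacity. We have not determined the exact capacity with collisions for fixed alphabets, and we have not treated noisy links.

## Appendix

### A. Proof of Lemma 1

By concavity and symmetry, there is a maximizer with equiprobable non-zero symbols. Let $\Gamma>0$ be the maximum in (6). By (5) and (7), the second term is nondecreasing in $P$ for fixed $\alpha$. We may therefore increase $P$ until $(1-P)L_1=\Gamma$, and then choose $\alpha$ to maximize the second term. The result is a maximizer with $0<P<1$ whose second term is at least $1-P$.

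Write $I=I(U;X_2)$, and suppose that $I-R_0>2H(X_2|U)$. The second term then equals $H(X_2|U)+\frac12(I+R_0)$, which is less than $I$. Hence,

$$I>1-P\qquad\text{and}\qquad I>2H(X_2|U).\tag{19}$$

Since $I>R_0$, the value $\alpha$ is a local maximizer of $f(\alpha)+Pf(\alpha/P)$ on $[0,P]$. The derivative of this function is $+\infty$ at $0$ and $-\infty$ at $P$. Thus, (17) and (15) hold.

Put $\beta=\alpha/P=q/(q+\theta)$. Then $I=h(\alpha)-Ph(\beta)$. Also, $f(\beta)\ge\log q$, because $f$ decreases on $[q/(q+1),1]$. Since $f(x)/x$ is decreasing, the ratio

$$\kappa(\theta)=\frac{H(X_2)}{H(X_2|U)}=\frac{f(\alpha)}\alpha\cdot\frac\beta{f(\beta)}$$

decreases with $\theta$. By (19), $\kappa(\theta)>3$. Moreover, $h(P)\ge I>1-P$ implies $P>0.22$. We obtain a contradiction in each case.

- **$q=1$.** Here $\beta=1-\alpha$, so $I=(1-P)h(\alpha)\le1-P$.
- **$q\ge4$.** Here $2H(X_2|U)\ge4P\ge h(P)\ge I$, since $P>0.22$.
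- **$q=3$.** At $\theta=1/12$, we have $P=37/180<0.22$, $H(X_2)<1.039$, and $H(X_2|U)>0.353$. So the actual $\theta$ exceeds $1/12$, and $\kappa(\theta)<3$.
- **$q=2$.** At $\theta=1/6$, we have $H(X_2)<1.062$ and $H(X_2|U)>0.355$, so $\kappa(1/6)<3$. Hence, $\theta<1/6$, which gives $\alpha<1/4$ and $P<13/48$. At $\theta=1/8$, we have $P=17/80<0.22$. Hence, $\theta>1/8$, which gives $h(\beta)>h(1/17)>0.32$. Therefore, $I<0.812-0.32P<1-P$.

Each case contradicts (19). ∎

### B. Proof of Theorem 2

The lower bound is immediate. For the upper bound, (8) and (10)–(12) hold for every code, and we need a replacement for (13). We show that a code which beats (13) must make the relay's mode almost predictable from $T_{i-1}$.

Write $L=L_1$, $\ell_i=1-P_i$, and $\Lambda=\sum_i\ell_iL$. Subscripts $r$ and $t$ indicate evaluation on $\rho_i^r$ and $\rho_i^t$. Terms of weight zero are omitted. We may assume that

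$$\log M-\delta>\Lambda,\tag{20}$$

since otherwise (13) holds.

*Step 1: The entropy increment.* Let $e_i\le1/2$ be the least error probability for guessing $U_i$ from $T_{i-1}$, in the ensemble of $\rho_i^r$ and $\rho_i^t$ with weights $\ell_i$ and $P_i$. For this ensemble, with $U_i$ classical,

$$S(T_{i-1})=h(P_i)+\ell_iS(T_{i-1})_r+P_iS(T_{i-1})_t-S(U_i|T_{i-1}).$$

By (12) and (E2), $S(T_i)\le h(P_i)+\ell_iS(T_i')_r+P_iS(T_{i-1})_t$. Subtracting and using Fano's inequality, we find

$$S(T_i)-S(T_{i-1})\le-\ell_iS(X_{1i}|T_i')_r+S(U_i|T_{i-1})\le\ell_iL+h(e_i).$$

Together with (11), this gives

$$\log M-\delta+S(E_0^n)\le\Lambda+\sum_ih(e_i)\le\Lambda+n.\tag{21}$$

*Step 2: Received symbols are nearly maximally mixed.* Let $W_i$ and $W_i'$ be $T_i$ and $T_i'$ with $F$ removed. Put

$$D_i=\ell_i\big[L-S(X_{1i}|W_i')_r\big]\ge0.$$

Apply the upper bound in (E2) to the state (12), and the lower bound to the state of $T_{i-1}$. The $t$-terms cancel, so

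$$S(F|W_i)-S(F|W_{i-1})\le\ell_iI(F;X_{1i}|W_i')_r+1\le2\ell_iL-D_i+1.$$

The last step uses $-S(X_{1i}|FW_i')\le L$. Now, $S(F|W_0)=-\log M$ and $S(F|W_n)\ge\log M-\delta$. Summing over $i$ and using (20), we obtain

$$\sum_iD_i\le n.\tag{22}$$

*Step 3: Lost symbols carry little entropy.* For a state $\sigma$ of $T_{i-1}$, define

$$\Psi_i(\sigma)=S(X_{1i}|X_{1,>i})_\sigma+S(X_{1i}|E_0^{i-1})_\sigma.$$

By (E1) and (E3), $0\le\Psi_i\le2L$. By (E1),

$$\ell_i\Psi_i(\rho_i^r)\ge2\ell_iL-2D_i.\tag{23}$$

For the actual state of the code, (12), (E1), and (E2) give

$$S(X_{1i}|X_{1,>i})+S(E_i|E_0^{i-1})\ge\ell_iL-D_i+P_i\Psi_i(\rho_i^t).$$

By the chain rule, the left sides sum to $S(X_1^n)+S(E_0^n)-S(E_0)$. Since $T_0$ is pure, $S(X_1^n)-S(E_0)=S(F|E_0)\le\log M$. By (21), the sum is thus at most $\Lambda+n+\delta$. With (22), this yields

$$\sum_iP_i\Psi_i(\rho_i^t)\le2n+\delta.\tag{24}$$

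*Step 4: The two modes are distinguishable.* We adapt the continuity argument of [16], [17]. Extend $\Psi_i$ to positive operators so that it is homogeneous of degree one. Then $0\le\Psi_i(\sigma)\le2L\,{\rm Tr}\,\sigma$, and (E2) gives

$$\Psi_i(\sigma)+\Psi_i(\sigma')\le\Psi_i(\sigma+\sigma')\le\Psi_i(\sigma)+\Psi_i(\sigma')+2\,{\rm Tr}(\sigma+\sigma').$$

Decompose $\ell_i\rho_i^r-P_i\rho_i^t=\Delta_+-\Delta_-$ into its positive and negative parts. Helstrom's formula [13] gives ${\rm Tr}\,\Delta_+=\ell_i-e_i$. Therefore,

$$\ell_i\Psi_i(\rho_i^r)\le\Psi_i(\ell_i\rho_i^r+\Delta_-)=\Psi_i(P_i\rho_i^t+\Delta_+)\le P_i\Psi_i(\rho_i^t)+2L(\ell_i-e_i)+2.$$

Combining this with (23), we obtain $2Le_i\le2D_i+P_i\Psi_i(\rho_i^t)+2$. By (22) and (24),

$$\frac1n\sum_ie_i\le\frac3L+\frac\delta{2nL}.$$

Since $h$ is concave and increasing on $[0,1/2]$, (21) now gives

$$\log M-\delta\le\Lambda+n\,h\Big(\min\Big\{\frac3L+\frac\delta{2nL},\frac12\Big\}\Big).$$

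We use this in place of (13) in the proof of Theorem 1. As $\delta/n\to0$, the first term in (6) increases by at most $h(\min\{3/L_1,1/2\})$, and the second is unchanged. ∎
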